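# Sharp Limits On Jacobian Errors For Affine Invariant Jarratt-Type Solvers Of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sivakumar and Jayaraman obtained order $2k+4$ from one function value and two Jacobians, followed by $k$ further function values, and proved that the root is a point of attraction. We determine how far attraction can be preserved when the two Jacobians carry arbitrary relative errors of size at most $\delta$ in the Euclidean norm. Our lower bounds hold for all affine invariant methods that use this sequence of evaluations and have order $2k+4$ with uniform error constants. For $k=0$ and at least three unknowns, we find the optimal contraction factor for every $\delta<1$. Attraction can be guaranteed exactly when $\delta<\delta_*\approx0.6186$, and Newton's factor $\delta$ can be retained exactly when $\delta\le1/5$. For $k\ge1$ and at least $1+(k+1)(k+2)/2$ unknowns, the factor is at least $\delta(2\delta)^k$. This bound is attained for $\delta\le1/5$, and for larger $\delta$ it is sharp up to a constant independent of $k$. The largest error that can be tolerated for all $k$ and all dimensions is therefore $1/2$. For the original multi-point solver it is $(\sqrt{31}-3)/11\approx0.2334$.

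*Mathematics Subject Classifications: 65H10, 65Y20.*

## 1 Introduction

Many problems of applied mathematics lead to a system $G(x)=0$, where $G:D\subset\mathbb R^n\to\mathbb R^n$ has a root $\alpha$ with $G'(\alpha)$ nonsingular. The basic solver is Newton's method,
$$F_{2^{nd}NM}(x)=x-[G'(x)]^{-1}G(x).$$
Jarratt [12] reached order four by evaluating one more derivative. Methods of this type for systems, and compositions of higher order, are studied in [1, 7, 18, 21]. Sivakumar and Jayaraman [20] added $k$ corrections with frozen Jacobians to such a method. They obtained order $2k+4$, and used Ostrowski's theorem to show that $\alpha$ is a point of attraction. General upper bounds on the order obtainable from exact evaluations have recently been proved by Colbrook [6] and Castro Marín [4].

In practice a Jacobian may be sampled, simplified, or factored in low precision. The order is then lost, but attraction may survive. Newton's method with a matrix $A$ in place of $G'(x)$ converges locally whenever $\|I-A^{-1}G'(x)\|\le\delta<1$, with worst-case factor $\delta$. This belongs to the theory of inexact Newton methods developed by Dembo, Eisenstat and Steihaug [8], Ypma [22] and Cătinaş [5]; see also Kelley [13]. For Jarratt's method, error bounds proportional to the machine precision are given in [2]. These works analyse particular methods. A conflict between acceleration and robustness is known for gradient methods [9, 14], but we know of no corresponding lower bound for Jarratt-type methods.

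We prove such bounds for the class $\mathcal M_k(n)$ of affine invariant methods that use the evaluations of [20], in the same sequence, and have order $2k+4$ with uniform error constants. Their rules may be nonlinear or discontinuous. Function values are exact, and the errors of the two Jacobians are unrelated. Put
$$\rho_*(\delta)=\delta\max_{0\le c\le1}\gamma(c),\qquad \gamma(c)=q+\sqrt{(c+q)^2+\frac{1-c^2}{4}},\qquad q=\frac{3\delta(1-c^2)}{4(1-\delta c)}. \tag{1}$$
If $\rho_F(\delta)$ is the worst-case Euclidean contraction factor of a method $F$, our main results are
$$\min_{F\in\mathcal M_0(n)}\rho_F(\delta)=\rho_*(\delta)\qquad(n\ge3), \tag{2}$$
$$\delta(2\delta)^k\le\inf_{F\in\mathcal M_k(n)}\rho_F(\delta)\le\rho_*(\delta)(2\delta)^k\qquad(k\ge1,\ n\ge n_k), \tag{3}$$
where $n_k=1+(k+1)(k+2)/2$. The bounds in (3) coincide for $\delta\le1/5$. In that range the fourth-order solver of [20] is optimal, and deleting one term from the weight of its corrections gives an optimal multi-point solver.

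Section 2 gives the algorithms and definitions. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 compares the methods and gives two examples, and Section 6 concludes.

## 2 Algorithms and Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $0<\delta<1$. The nonsingular matrices $A$ and $B$ are the supplied values of $G'(x)$ and $G'(y)$. We write
$$\tau=A^{-1}B,\qquad t=\tau-I.$$

**The solver of [20] ($(2k+4)^{th}PM$):**
$$\begin{aligned}
y&=x-\tfrac23A^{-1}G(x),\qquad \mu_0=x-\big[I+\tfrac14t+\tfrac38t^2\big]B^{-1}G(x),\\
\mu_j&=\mu_{j-1}-\big[I+\tfrac32(\tau^{-1}-I)+\tfrac{15}8(\tau^{-1}-I)^2\big]A^{-1}G(\mu_{j-1}),\quad 1\le j\le k.
\end{aligned}\tag{4}$$
The next iterate is $\mu_k$. Expanding the first weight shows that $4^{th}PM$ coincides with the method of Sharma, Guha and Sharma [18].

**The robust solver ($(2k+4)^{th}RM_\kappa$):** For $0\le\kappa\le1/2$, take the same $y$ and
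$$\begin{aligned}
\mu_0&=x-\big[I+\tfrac14t+\tfrac38t^2(I+\kappa t)^{-1}\big]B^{-1}G(x),\\
\mu_j&=\mu_{j-1}-\big[\tfrac32B^{-1}-\tfrac12A^{-1}\big]G(\mu_{j-1}),\quad 1\le j\le k.
\end{aligned}\tag{5}$$
For $\kappa=0$ this needs the same evaluations and factorizations as (4). For $\kappa>0$ one also factors $(1-\kappa)A+\kappa B$. Weights and corrections of this kind are familiar [7, 18, 21], and we claim no novelty for the order of (5).

**Definition 1 (Affine invariant method).** *A method with $k$ corrections consists of a real number $\theta$ and maps $\Phi_0,\dots,\Phi_k$. It computes*
$$u_0=A^{-1}G(x),\qquad y=x-\theta u_0,\qquad \mu_j=x-\Phi_j(\tau;u_0,\dots,u_j)\quad(0\le j\le k),$$
*where $u_j=A^{-1}G(\mu_{j-1})$ for $j\ge1$, and returns $F(x)=\mu_k$. The maps are defined for all data and are arbitrary, except that*
$$\Phi_j(T\tau T^{-1};Tu_0,\dots,Tu_j)=T\,\Phi_j(\tau;u_0,\dots,u_j)\quad\text{for every nonsingular }T. \tag{6}$$

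This form expresses invariance under affine changes of the unknowns and under multiplication of the equations by a nonsingular matrix. Where a formula is undefined, as (5) is when $I+\kappa t$ is singular, we set $\Phi_j=0$.

**Definition 2 (Order).** *A method has order $p$ if the following holds with exact Jacobians. For every family of polynomial maps $G$ with bounded degrees and coefficients, $G(0)=0$ and $G'(0)=I$, there are $C,h_0>0$ such that $\|F(x)\|\le C\|x\|^p$ for all $G$ in the family and all $\|x\|\le h_0$. The methods on $\mathbb R^n$ with $k$ corrections and order $2k+4$ form the class $\mathcal M_k(n)$.*

The usual proofs by Taylor expansion give this uniformity.

**Definition 3 (Inexact Jacobians).** *The matrices $A,B$ are $\delta$-accurate if*
$$Z_1=I-A^{-1}G'(x),\qquad Z_2=I-B^{-1}G'(y)$$
*have norm at most $\delta$. The contraction factor $\rho_F(\delta)$ is the supremum of $\|F(x)\|/\|x\|$ for the system $G(x)=x$, over all $x\ne0$ and all $\delta$-accurate $A,B$.*

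*The method tolerates $\delta$ if every root $\alpha$ of a $C^1$ system with $G'(\alpha)$ nonsingular remains a point of attraction. That is, all iterations started in some neighbourhood of $\alpha$ converge to $\alpha$, whichever $\delta$-accurate matrices are supplied at each iteration.*

By affine invariance, any nonsingular affine system and any inner product give the same factor $\rho_F(\delta)$.

**Lemma 1.** *If, for $G(x)=x$, some $x\neq0$ and some $\delta$-accurate $A,B$ give $\|F(x)\|\ge\|x\|$, then $F$ does not tolerate $\delta$.*

**Proof.** Every nonzero vector equals $Tx$, where $T$ is a multiple of an orthogonal matrix. Conjugation by $T$ preserves $\delta$-accuracy. By (6), from every nonzero starting point the matrices can be chosen so that the norm of the iterate never decreases. ■

## 3 Analysis of Convergence

For $\|Z_1\|,\|Z_2\|\le\delta$, put $\Delta=Z_1-Z_2$ and $N=I-\kappa Z_1-(1-\kappa)Z_2$. The matrix $N$ is nonsingular. Define
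$$R_\kappa=\tfrac14Z_1+\tfrac34Z_2-\tfrac38\Delta N^{-1}\Delta,\qquad L=\tfrac32Z_2-\tfrac12Z_1,\qquad L_{PM}=L-\tfrac{15}8\Delta(I-Z_1)^{-1}\Delta. \tag{7}$$

**Theorem 1.** *Let $F$ be one of the methods (4), (5).*

*(a) $F\in\mathcal M_k(n)$ for every $n$.*

*(b) For $G(x)=x$, method (4) gives $F(x)=L_{PM}^kR_0x$, and method (5) gives $F(x)=L^kR_\kappa x$.*

*(c) If $\rho_F(\delta)<1$, then $F$ tolerates $\delta$.*

**Proof.** (a) Both methods satisfy (6). Let $G$ be of class $C^4$, with exact Jacobians. Put $h=\|x-\alpha\|$, $u=u_0$ and $C_i=A^{-1}G^{(i)}(x)/i!$. Taylor expansion at $x$ gives
$$x-\alpha=u+C_2(u,u)+2C_2(u,C_2(u,u))-C_3(u,u,u)+O(h^4),$$
$$t=-\tfrac43C_2(u,\cdot)+\tfrac43C_3(u,u,\cdot)+O(h^3).$$
For either method,
$$x-\mu_0=\big[I-\tfrac34t+\tfrac98t^2+O(t^3)\big]u, \tag{8}$$
where the bracket is a power series in $t$. Substitution yields $\mu_0-\alpha=O(h^4)$.

Since $\alpha=\frac32y-\frac12x+O(h^2)$, we have $\frac32B^{-1}-\frac12A^{-1}=[G'(\alpha)]^{-1}+O(h^2)$. The correction matrix in (4) differs from this by $O(h^2)$. Each correction therefore multiplies the error by $O(h^2)$. All constants are uniform in the sense of Definition 2.

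(b) Here $A^{-1}=I-Z_1$ and $B^{-1}=I-Z_2$. Hence $t=-\Delta B$ and $\tau^{-1}-I=\Delta A$. It follows that
$$tB^{-1}=-\Delta,\qquad t(I+\kappa t)^{-1}tB^{-1}=\Delta N^{-1}\Delta,\qquad(\tau^{-1}-I)^2A^{-1}=\Delta A\Delta.$$
Inserting these in (4) and (5) proves (b).

(c) Normalize so that $\alpha=0$ and $G'(0)=I$. As $x\to0$, we have $A^{-1}=I-Z_1+o(1)$, $y=O(\|x\|)$ and $B^{-1}=I-Z_2+o(1)$, uniformly in $Z_1,Z_2$. Also $G(z)=z+o(\|z\|)$. The weights are continuous near the compact set of pairs $(A^{-1},B^{-1})$ that occur in (b). Thus $F(x)$ equals the expression in (b) up to a uniform $o(\|x\|)$. This gives $\|F(x)\|\le(\rho_F(\delta)+o(1))\|x\|$. ■

We bound $R_\kappa$ by the scaled small-gain technique of robust control [10]; compare [14].

**Lemma 2.** *Let $r>1$, $m=r^2-1$ and*
$$f(w,\kappa)=m+w-4\delta rw-\delta^2(m+5w-12w^2)+\tfrac{16}3\delta^2\kappa w\,\big(m-\kappa(m+w)\big). \tag{9}$$

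*(a) If $f(w,\kappa)>0$ for all $w\in[0,3/4]$, then $\|R_\kappa\|\le\delta r$ whenever $\|Z_1\|,\|Z_2\|\le\delta$, in every dimension.*

*(b) If $f(w,\kappa)=0$ for some $w\in[0,3/4]$, then there are real $2\times2$ matrices $Z_1,Z_2$ of norm $\delta$ and $x\ne0$ with $\|R_\kappa x\|=\delta r\|x\|$.*

**Proof.** Put $U_i=Z_i/\delta$, $\beta=\sqrt{3\delta/(8r)}$ and
$$M(U_1,U_2)=\begin{pmatrix}(U_1+3U_2)/(4r)&-\beta(U_1-U_2)\\ \beta(U_1-U_2)&\delta(\kappa U_1+(1-\kappa)U_2)\end{pmatrix}.$$
For $v=(\beta/\delta)N^{-1}\Delta x$, direct substitution gives
$$M(U_1,U_2)\binom{x}{v}=\binom{R_\kappa x/(\delta r)}{v}. \tag{10}$$
Hence $\|M(U_1,U_2)\|\le1$ implies $\|R_\kappa\|\le\delta r$.

First take complex numbers $\omega_1,\omega_2$ of modulus one in place of $U_1,U_2$, and put $w=\frac3{16}|\omega_1-\omega_2|^2\in[0,3/4]$. The squared Frobenius norm of $M$ is
$$\|M\|_F^2=\frac{1-w}{r^2}+\frac{4\delta w}{r}+\delta^2\big(1-\tfrac{16}3\kappa(1-\kappa)w\big).$$
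Its determinant is
$$\det M=\frac\delta r\Big[\tfrac14(\omega_1+3\omega_2)(\kappa\omega_1+(1-\kappa)\omega_2)+\tfrac38(\omega_1-\omega_2)^2\Big],$$
so that
$$|\det M|^2=\frac{\delta^2}{r^2}\Big[1-\big(5+\tfrac{16}3\kappa(1-\kappa)\big)w+\big(12-\tfrac{16}3\kappa^2\big)w^2\Big].$$
Therefore
$$r^2\det(I-M^*M)=r^2\big(1-\|M\|_F^2+|\det M|^2\big)=f(w,\kappa). \tag{11}$$

(a) By (11), $1$ is never a singular value of $M(\omega_1,\omega_2)$. For $\omega_1=\omega_2$ the norm is $\max(1/r,\delta)<1$. Since the torus is connected, $\|M(\omega_1,\omega_2)\|<1$ everywhere on it.

For orthogonal $U_1,U_2$ we have $M(U_1,U_2)=\operatorname{diag}(U_1,U_1)\,M(I,U_1^{-1}U_2)$. The last factor is unitarily equivalent to a direct sum of matrices $M(1,\omega)$ with $|\omega|=1$, so its norm is below one. Finally, $M$ is linear in $(U_1,U_2)$, and every real matrix of norm at most one is a convex combination of orthogonal matrices. This proves (a).

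(b) Choose $\omega_1,\omega_2$ corresponding to the zero $w$. By (11), $1$ is a singular value of $M$. Changing the sign of the first row makes $M$ complex symmetric. By Takagi's theorem [11], a complex symmetric matrix equals $W\Sigma W^T$, with $W$ unitary and $\Sigma$ the diagonal matrix of singular values. The conjugate of a suitable column of $W$ is thus a nonzero vector $(x,v)\in\mathbb C^2$ whose image under $M$ has components of moduli $|x|$ and $|v|$.

Multiply $\omega_1,\omega_2$ by a common number of modulus one so that the second component equals $v$. Then $v=(\beta/\delta)N^{-1}\Delta x$, so $x\ne0$, and (10) gives $|R_\kappa x|=\delta r|x|$. Now identify $\mathbb C$ with $\mathbb R^2$. ■

**Theorem 2.** *(a) For each $\delta$ there is $\kappa\in[0,1/2]$ such that, for all $k\ge0$ and all $n$, method (5) satisfies*
$$\rho_F(\delta)\le\rho_*(\delta)(2\delta)^k.$$

*(b) We have $\rho_*(\delta)\ge\delta$, with equality if and only if $\delta\le1/5$. In that range one may take $\kappa=0$.*

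**Proof.** (a) Since $\|L\|\le2\delta$, it suffices to obtain $\|R_\kappa\|\le\rho_*(\delta)$. For $c\in[0,1]$, put $w=\frac34(1-c^2)$ and
$$g_\pm(c)=m+w-2\delta rw\mp\delta c\,(m+3w),\qquad m=r^2-1.$$
With $q$ as in (1),
$$g_+(c)=(1-\delta c)\Big[(r-q)^2-(c+q)^2-\tfrac14(1-c^2)\Big].$$
Thus, for $r\ge1$, the number $g_+(c)$ has the sign of $r-\gamma(c)$, and $g_-(c)\ge g_+(c)$. Expansion of (9) gives the identity
$$(m+w)f(w,\kappa)=g_+(c)g_-(c)-\tfrac43\delta^2w\,\big(m-2\kappa(m+w)\big)^2. \tag{12}$$

Let $r>\max\gamma$. Then $r>\gamma(1)=1$. For each $w$, the choice $\kappa=m/(2(m+w))\in(0,1/2]$ makes $f(w,\kappa)$ positive, by (12). On $[0,3/4]\times[0,1/2]$ the polynomial $f$ is convex in $w$ and concave in $\kappa$. The minimax theorem for continuous convex-concave functions on a product of compact intervals [19] gives
$$\max_\kappa\min_wf=\min_w\max_\kappa f>0.$$
By Lemma 2(a), a single $\kappa$ gives $\|R_\kappa\|\le\delta r$ for all admissible $Z_1,Z_2$. Let $r$ decrease to $\max\gamma$ and take a limit point of these values of $\kappa$. Continuity of $R_\kappa$ in $\kappa$ proves (a).

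(b) The inequality follows from $\gamma(1)=1$. At $r=1$ we have $g_+(c)=w(1-2\delta-3\delta c)$. This is nonnegative on $[0,1]$ exactly when $\delta\le1/5$. In that range $1-4\delta-5\delta^2\ge0$, so for every $r>1$,
$$f(w,0)\ge m(1-\delta^2)-4\delta(r-1)w\ge(r-1)\big[2(1-\delta^2)-3\delta\big]>0.$$
Apply Lemma 2(a) and let $r\to1$. ■

## 4 Lower Bounds

We construct Jacobian errors on a linear system that produce the same data as a polynomial system with exact Jacobians. The order of the method then determines its output. Triangular test systems are a standard tool in Runge–Kutta theory [3], and affine equivariance is used to restrict numerical methods in [15]. Chains in which each evaluation reveals one new level go back to oracle lower bounds in optimization [16].

Call a polynomial system *graded* if its variables $z_i$ have positive integer grades $d_i$ and $G_i(z)=z_i-P_i(z)$, where $P_i$ involves only variables of grade below $d_i$ and has weighted degree at most $d_i$. Here $z_j$ counts with weight $d_j$. Such a system has a unique root $\alpha$, and its Jacobian is everywhere nonsingular.

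**Lemma 3.** *Apply a method of order $p$ to a graded system with exact Jacobians. For every starting point $x$, we have $F(x)_i=\alpha_i$ whenever $d_i<p$.*

**Proof.** Translation preserves graded systems, so assume $\alpha=0$. For $0<\varepsilon\le1$, put $T_\varepsilon=\operatorname{diag}(\varepsilon^{d_i})$ and $G_\varepsilon(z)=T_\varepsilon G(T_\varepsilon^{-1}z)$. The degree condition keeps the coefficients of $G_\varepsilon$ bounded. With the variables ordered by grade, $G_\varepsilon'(0)$ is unit triangular, so its inverse is bounded too. Definition 2 therefore applies to the family $[G_\varepsilon'(0)]^{-1}G_\varepsilon$.

On this system the method maps $T_\varepsilon x$ to $T_\varepsilon F(x)$. Hence $\varepsilon^{d_i}|F(x)_i|\le C\varepsilon^p\|x\|^p$ for small $\varepsilon$. Let $\varepsilon\to0$. ■

**Lemma 4.** *If $t=\tau-I$ is nilpotent, then $\Phi_j(\tau;u_0,\dots,u_j)$ lies in every $t$-invariant subspace $V$ containing $u_0,\dots,u_j$.*

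**Proof.** Let $d\ge1$ be least with $t^d=0$, and choose $b$ with $t^{d-1}b\ne0$. For a linear functional $\ell$ vanishing on $V$, define
$$Kz=\sum_{i=0}^{d-1}\ell(t^iz)\,t^{d-1-i}b.$$
Then $K$ commutes with $t$ and vanishes on $V$. Apply (6) with $T=I+\varepsilon K$ for a small $\varepsilon\ne0$. The data are unchanged, so $K\Phi_j=0$. The vectors $b,tb,\dots,t^{d-1}b$ are independent, whence $\ell(\Phi_j)=0$. As $\ell$ was arbitrary, $\Phi_j\in V$. ■

When a test system below has fewer than $n$ unknowns, we append equations $z_i=0$ of grade one, with zero starting values and exact Jacobian entries.

**Lemma 5.** *If $n\ge k+3$, every method in $\mathcal M_k(n)$ has $\theta=2/3$.*

**Proof.** In the variables $(\xi,\sigma,v_0,\dots,v_k)$ consider
$$G=\big(\xi-1,\ \sigma-\xi^2,\ v_0-2\xi^3+3\theta\xi^2,\ v_1-\sigma v_0,\ \dots,\ v_k-\sigma v_{k-1}\big).$$
It is graded, with grades $1,2,3,5,\dots,2k+3$. Start at $x=0$. Then $A=I$ and $y=(\theta,0,\dots,0)$. The only possibly nonzero entry of $t$ is in row $\sigma$ and column $\xi$.

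The subspaces $V_j=\{v_j=\dots=v_k=0\}$ are $t$-invariant, $u_0\in V_0$, and $G(V_j)\subset V_{j+1}$ for $j<k$. By Lemma 4 and induction, $\mu_j\in V_j$. Thus the output has $v_k=0$. The root has $v_k=2-3\theta$, and Lemma 3 shows that these values agree. ■

**Theorem 3.** *If $n\ge3$, every $F\in\mathcal M_0(n)$ satisfies $\rho_F(\delta)\ge\rho_*(\delta)$. Consequently (2) holds.*

**Proof.** Consider pairs $(t,u)$ with
$$t^3=0,\qquad\operatorname{rank}t=2,\qquad t^2u\ne0. \tag{13}$$
The vectors $u,tu,t^2u$ can be completed to a basis by vectors of $\ker t$, so all such pairs are conjugate. By (6) and Lemma 4, there are constants $a_0,a_1,a_2$ with
$$\Phi_0(I+t;u)=a_0u+a_1tu+a_2t^2u$$
for all of them.

Apply the method at $x=0$ to the graded system $(\xi-1,\ \sigma-\xi^2,\ v-\xi\sigma)$, whose grades are $1,2,3$. By Lemma 5, $y=(2/3,0,0)$. The data satisfy (13), with
$$u=(-1,0,0),\qquad tu=(0,\tfrac43,0),\qquad t^2u=(0,0,-\tfrac89).$$
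By Lemma 3 the output is $(1,1,1)$. Hence $(a_0,a_1,a_2)=(1,-\frac34,\frac98)$. Comparison with (8) shows that $F$ agrees with $4^{th}PM$ on all data satisfying (13).

Now take $G(x)=x$. For $0\le c<1$ and $s=\sqrt{1-c^2}$, let
$$Z_1=\delta\begin{pmatrix}0&0&0\\-s&c&0\\c&s&0\end{pmatrix},\qquad Z_2=\delta\begin{pmatrix}0&0&0\\s&c&0\\c&-s&0\end{pmatrix}. \tag{14}$$
Both matrices have norm $\delta$. The matrix $t=-\Delta(I-Z_2)^{-1}$ is strictly lower triangular, with both subdiagonal entries nonzero. The vector $u=(I-Z_1)x$ has first component $x_1$. So (13) holds whenever $x_1\ne0$, and then $F(x)=R_0x$.

The only nonzero entry of $\Delta N^{-1}\Delta$ is $-4\delta^2s^2/(1-\delta c)$, in position $(3,1)$. Therefore
$$R_0=\delta\begin{pmatrix}0&0&0\\s/2&c&0\\c+2q&-s/2&0\end{pmatrix}. \tag{15}$$
The lower left $2\times2$ block of $R_0/\delta$ acts on $\mathbb C$ by $z\mapsto\big(\frac s2+i(c+q)\big)\bar z+iqz$. Its norm is the sum of the moduli of the two coefficients, which is $\gamma(c)$. Vectors with $x_1\ne0$ are dense, so $\rho_F(\delta)\ge\delta\gamma(c)$. Take the supremum over $c$. Theorems 1 and 2 then give (2). ■

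**Theorem 4.** *If $k\ge1$ and $n\ge n_k=1+(k+1)(k+2)/2$, every $F\in\mathcal M_k(n)$ satisfies $\rho_F(\delta)\ge\delta(2\delta)^k$. Consequently (3) holds.*

**Proof.** Since $n_k\ge k+3$, Lemma 5 gives $\theta=2/3$.

*Step 1: the test systems.* Let $\mathcal A$ be the algebra of real polynomials in commuting variables $X,Y$, with all terms of total degree above $k$ set to zero. We work in $\mathbb R\times\mathcal A$, which has dimension $n_k$. For $v\in\mathcal A$, let $v_{[a]}$ be its part of degree exactly $a$ in $X$. Define
$$\widetilde G(\xi,v)=\Big(\xi-1,\ \ \big(1+\tfrac32\xi Y\big)v+\psi_0(\xi)+\sum_{a=1}^k\psi_a(\xi)\,Xv_{[a-1]}\Big). \tag{16}$$
The *standard* system has
$$\psi_0=\xi^2(3\xi-2)^2,\qquad\psi_a=\xi(3\xi-2)\quad(a\ge1).$$
A *modified* system is obtained by multiplying one $\psi_j$ by $(\xi-\xi_*)/(1-\xi_*)$, where $\xi_*\ne1$. Each of these systems is graded. The variable $\xi$ has grade one, and the coefficient of $X^aY^b$ has grade $\deg\psi_0+\dots+\deg\psi_a+b$.

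Start at $x=0$. All these systems give
$$u_0=(-1,0),\qquad y=(\tfrac23,0),\qquad A=I,\qquad B(\xi,v)=(\xi,(1+Y)v). \tag{17}$$
Put $J=1+X+\frac32Y$. At the origin and on the hyperplane $\xi=1$, they all coincide with the affine system
$$G(\xi,v)=(\xi-1,\ Jv+\xi). \tag{18}$$
Their common root is $\alpha=(1,-J^{-1})$. Its coefficient of $X^a$ is $-(-1)^a$.

Let $V_j$ consist of the pairs $(\xi,v)$ with $v_{[a]}=0$ for all $a\ge j$. The nilpotent map $t=B-I$ preserves $V_j$. Also $u_0\in V_0$ and $\widetilde G(V_j)\subset V_{j+1}$. Lemma 4 and induction give
$$u_j,\ \mu_j\in V_j\qquad(0\le j\le k). \tag{19}$$

*Step 2: on the standard system, $\mu_0,\dots,\mu_{k-1}$ lie on the hyperplane $\xi=1$.* Suppose that $j\le k-1$ is the first index for which the first coordinate $\xi_*$ of $\mu_j$ differs from $1$. Modify $\psi_j$ using this $\xi_*$. The earlier data are unchanged, so the method produces the same points $\mu_0,\dots,\mu_j$.

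Now $\psi_j(\xi_*)=0$, and (16) gives $u_{j+1}\in V_j$. Continuing the induction with Lemma 4, we obtain
$$\mu_{j+1}\in V_j,\quad\dots,\quad\mu_k\in V_{k-1}.$$
The coefficient of $X^{k-1}$ is therefore zero in the output, although it is nonzero in $\alpha$. In the modified system this coefficient has grade $4+2(k-1)+1=2k+3$. This contradicts Lemma 3.

*Step 3: the output is determined.* In the standard system, every coordinate except the coefficient of $X^k$ has grade at most $2k+3$. These coordinates of $\mu_k$ are exact by Lemma 3. The remaining one is zero by (19). Thus
$$\mu_k-\alpha=\big(0,(-X)^k\big). \tag{20}$$
By Step 2, the method receives the same data when it is applied to the affine system (18) with the matrices (17). Hence (20) holds for that system as well.

*Step 4: the choice of inner product.* For the system (18) and the matrices (17), the initial error is $e=-\alpha=(-1,J^{-1})$. Since $G'e=u_0=Bu_0$,
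$$Z_1e=Z_2e=(0,J^{-1}).$$
On $\{0\}\times\mathcal A$, the maps $Z_1,Z_2$ are multiplication by
$$z_1=1-J,\qquad z_2=1-(1+Y)^{-1}J.$$
These have no constant terms, and their linear parts $-X-\frac32Y$ and $-X-\frac12Y$ are independent. So the elements $z_1^az_2^bJ^{-1}$ with $a+b\le k$ form a basis of $\mathcal A$. The linear part of $\frac32z_2-\frac12z_1$ is $-X$. Since terms of degree above $k$ vanish,
$$(-X)^k=\big(\tfrac32z_2-\tfrac12z_1\big)^kJ^{-1}. \tag{21}$$

For $0\le j\le k$, let $E_j$ consist of the vectors $(0,\varphi(z_1,z_2)J^{-1})$, where $\varphi$ is a real homogeneous polynomial of degree $j$. Take a probability measure $\nu$ on the unit circle with infinite support. Define an inner product by making $\mathbb Re,E_0,\dots,E_k$ mutually orthogonal, with
$$\|e\|=1,\qquad\big\|(0,\varphi(z_1,z_2)J^{-1})\big\|^2=\delta^{2j+2}\int|\varphi(1,\omega)|^2\,d\nu(\omega).$$
Any appended coordinates are taken orthogonal to these spaces.

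Each $Z_i$ annihilates $E_k$. It maps every other space in the list into the next one and multiplies norms there by $\delta$. Hence $\|Z_i\|=\delta$, and $A,B$ are $\delta$-accurate. By (20), (21) and affine invariance,
$$\rho_F(\delta)\ge\delta^{k+1}\Big(\int\Big|\frac{3\omega-1}2\Big|^{2k}d\nu(\omega)\Big)^{1/2}.$$
Letting $\nu$ concentrate at $\omega=-1$ gives $\rho_F(\delta)\ge\delta(2\delta)^k$. The upper bound in (3) follows from Theorems 1 and 2. ■

## 5 Comparison of Methods and Numerical Examples

The following theorem collects the resulting thresholds for attraction.

**Theorem 5.** *(a) Let $n\ge3$. Some method in $\mathcal M_0(n)$ tolerates $\delta$ if and only if $\delta<\delta_*\approx0.6186$, where $\delta_*^{-2}$ is the unique root greater than one of*
$$1132\lambda^3-3781\lambda^2+2198\lambda-125. \tag{22}$$

*(b) Let $n\ge2$. The method $4^{th}PM$ tolerates $\delta$ if and only if*
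$$\delta<\delta_0=\Big(\frac{4\sqrt3-3}{4\sqrt3+5}\Big)^{1/2}\approx0.5739.$$

*(c) The method $(2k+4)^{th}RM_0$ tolerates every $\delta\le1/2$, for all $k$ and $n$. If $k\ge1$ and $n\ge n_k$, no method in $\mathcal M_k(n)$ tolerates any $\delta>2^{-k/(k+1)}$.*

*(d) In every dimension, $(2k+4)^{th}PM$ tolerates $\delta$ for all $k$ if and only if $\delta\le(\sqrt{31}-3)/11\approx0.2334$.*

**Proof.** (a) The function $\rho_*$ is continuous and strictly increasing. Also $\rho_*(1/5)=1/5$ and $\rho_*(\delta)\ge\delta\gamma(0)\ge3\delta^2/2$. So $\rho_*(\delta_*)=1$ for a unique $\delta_*\in(0,1)$. Every smaller $\delta$ is tolerated by some method, by Theorems 1 and 2.

At $\delta=\delta_*$, a maximizing $c$ in (1) is less than one, and the matrix (15) has norm one. This matrix shortens every nonzero vector with $x_1=0$, so its norm is attained with $x_1\ne0$. By Lemma 1, no method in $\mathcal M_0(n)$ tolerates $\delta_*$, and hence none tolerates a larger $\delta$.

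To identify $\delta_*$, take $\delta=\delta_*$ and $r=1/\delta_*$. Then
$$4r\,g_+(c)=9c^3+3rc^2-(4r^2+5)c+4r^3-7r.$$
This cubic has minimum zero on $[0,1]$. It is decreasing at $c=0$ and positive at $c=1$, so it has a double root. Its discriminant is $-36$ times the polynomial (22) at $\lambda=r^2$. That polynomial is negative at $0$ and $1$ and positive at $0.3$, so it has exactly one root greater than one.

(b) For $r=1/\delta$, formula (9) becomes
$$r^2f(w,0)=m^2-(3m+8)w+12w^2.$$
If $\delta<\delta_0$, then $m>8/(4\sqrt3-3)$ and this quadratic is positive. Thus $f(\cdot,0)$ remains positive on $[0,3/4]$ for a slightly smaller $r$, and Lemma 2(a) gives $\rho_F(\delta)<1$. At $\delta=\delta_0$, the quadratic vanishes at $w=m/\sqrt{12}<3/4$. Lemmas 2(b) and 1 show that $\delta_0$ is not tolerated.

(c) For $\delta\le1/2<\delta_0$, we have $\|L\|\le1$, and $\sup\|R_0\|<1$ by the proof of (b). Apply Theorem 1. If $\delta>2^{-k/(k+1)}$, then $\delta(2\delta)^k>1$, and Theorem 4 and Lemma 1 apply.

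(d) By (7),
$$\|L_{PM}\|\le\Lambda=2\delta+\frac{15\delta^2}{2(1-\delta)}.$$
The inequality $\Lambda\le1$ is equivalent to $11\delta^2+6\delta\le2$, that is, to $\delta\le(\sqrt{31}-3)/11$. In this range we conclude as in (c).

Conversely, $Z_1=\delta I$ and $Z_2=-\delta I$ give
$$L_{PM}=-\Lambda I,\qquad R_0=-\Big(\frac\delta2+\frac{3\delta^2}{2(1+\delta)}\Big)I.$$
If $\Lambda>1$, Lemma 1 applies for all large $k$. ■

The values in the next two examples come directly from (7).

**Test Problem 1 (TP1):** Take $G(x)=x$, $A^{-1}=0.6\,I$ and $B^{-1}=1.4\,I$, so that $\delta=0.4$. Then $R_0=-\frac{13}{35}I$, $L_{PM}=-2.8\,I$ and $L=-0.8\,I$. Table 1 shows that the solvers (4) of orders six, eight and ten diverge, while each correction in (5) reduces the error.

Table 1: The ratio $\|F(x)\|/\|x\|$ for TP1

| Method | $k=0$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|
| $(2k+4)^{th}PM$ | 0.371 | 1.040 | 2.912 | 8.154 |
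| $(2k+4)^{th}RM_0$ | 0.371 | 0.297 | 0.238 | 0.190 |

**Test Problem 2 (TP2):** Take $G(x)=x$ on $\mathbb R^3$, $x=(1,0,0)^T$, and the errors (14) with $\delta=5/8$ and $c=3/5$:
$$A^{-1}=\frac18\begin{pmatrix}8&0&0\\4&5&0\\-3&-4&8\end{pmatrix},\qquad B^{-1}=\frac18\begin{pmatrix}8&0&0\\-4&5&0\\-3&4&8\end{pmatrix}.$$
A Newton step with either matrix reduces the error to $5/8$. By (15), every method in $\mathcal M_0(3)$ returns $(0,\frac14,\frac{39}{40})^T$, whose norm is $\sqrt{1621}/40>1$.

**Remark.** The loss of robustness is caused by the last unit of order. Take $\theta=1$, the harmonic mean step $\mu_0=x-\frac12(A^{-1}+B^{-1})G(x)$ (see [17] for the scalar case), and the corrections $\mu_j=\mu_{j-1}-B^{-1}G(\mu_{j-1})$. Here $t=-2C_2(u,\cdot)+O(h^2)$ and $y-\alpha=O(h^2)$, so the argument of Theorem 1(a) gives order $2k+3$. On $G(x)=x$ the error matrix is $\frac12Z_2^k(Z_1+Z_2)$. This method uses the same number of evaluations, has factor $\delta^{k+1}$, and tolerates every $\delta<1$.

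## 6 Conclusion

We have found the exact optimal contraction factor, under worst-case Jacobian errors, of affine invariant fourth-order methods with one function value and two Jacobians in dimension at least three. For the multi-point class of order $2k+4$, in dimension at least $n_k$, the optimal factor is $\delta(2\delta)^k$ when $\delta\le1/5$. Deleting the quadratic term from the correction weight of [20] raises the error tolerated for all $k$ from about $0.2334$ to $1/2$. No family in this class does better uniformly in $k$ and $n$.

For $k\ge1$ and $\delta>1/5$, the optimal factor is determined here only within the ratio $\rho_*(\delta)/\delta$. The lower bounds do not cover smaller dimensions, methods that give up affine invariance, or methods that evaluate the second Jacobian after further function values.
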